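# DISTRIBUTION-FREE ACCURACY OF LEAVE-PAIR-OUT CROSS-VALIDATION FOR RANKING RLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we prove that leave-pair-out cross-validation (LPOCV) accurately estimates the true ranking error of the model returned by RankRLS. For binary labels, this error is equivalent to the area under the ROC curve (AUC). In that case, for every distribution and every kernel bounded by $\kappa^2$, the mean squared error of the estimate, averaged over the sample sizes $M<m\le 2M$, is
$$O\Big(\log(MV)\sqrt{(\log V)/M}\Big),\qquad V=2+4\kappa^2/\mu ,$$
where $\mu$ is the ridge parameter. Nothing is assumed about dimension, spectrum, noise or margins, and the regularization enters only through a logarithm. Real-valued labels are covered at a cost logarithmic in their resolution.

The guarantee does not come from algorithmic stability. It applies to problems in which, at every sample size in the range, one new example changes the true AUC by a constant with constant probability.

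We also show that the exponent of $M$ is optimal. The conclusion fails if one drops the averaging over sample sizes, the dependence on $V$, the condition on the labels, or the scaling of the RankRLS penalty with the training set size.

## 1. INTRODUCTION

When data are too scarce for a test set, a ranking model has to be assessed on the sample that produced it. LPOCV does so by removing two examples, retraining, and checking whether the two are ordered correctly. For RankRLS [Pahikkala et al., 2007], the algorithm of [Pahikkala et al., 2008] evaluates all pairs exactly at about the cost of one training run. This settles how to compute the estimate. It leaves open whether the number obtained is close to the performance of the trained model.

The estimate is unbiased for the expected error at a sample size smaller by two [Cortes et al., 2007], and it performs well in experiments [Airola et al., 2011]. However, an unbiased estimate may be far from its target on most samples, and the distribution of LPOCV depends strongly on the learner [Pahikkala et al., 2021]. Recently, [O'Connell and Speiser, 2026] gave an exact variance identity for cross-validated pairwise metrics. Its terms depend on the learner and the population, and they are controlled under further assumptions.

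Distribution-free guarantees for leave-one-out estimates are classical for nearest neighbor rules and certain voting rules [Rogers and Wagner, 1978, Devroye and Wagner, 1979]. The guarantees that apply to regularized least-squares (RLS) are more restricted:

- The bounds of [Kearns and Ron, 1999] need finite VC dimension and error stability.
- Uniform stability bounds [Bousquet and Elisseeff, 2002, Agarwal and Niyogi, 2009] need $\kappa^2/\mu$ to be small. They reach a discontinuous loss only through a margin surrogate.
- High-dimensional analyses allow weaker regularization, but assume a structured design or smoothness and regularity conditions [Patil et al., 2022, Zou et al., 2026, Pintelas, 2026].

We prove a distribution-free bound for the ranking loss itself, in any dimension, with logarithmic dependence on $\kappa^2/\mu$. To our knowledge, no such bound was known even for leave-one-out estimation of the error of the RLS classifier, which our argument also covers.

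## 2. PRELIMINARIES

Examples $z=(x,y)$ are drawn independently from a distribution $P$ on $\mathcal X\times[0,1]$. Training sets are finite nonempty multisets, and $S+z$ and $S-z$ denote insertion and removal. We write $S_m$ for the first $m$ draws. The kernel $k$ is measurable and positive semidefinite, with Hilbert space $\mathcal H$, feature map $\Phi$, and $k(x,x)\le\kappa^2$. The letters $C$ and $c$ denote positive absolute constants, and $\operatorname{sgn}0=0$.

The ranking loss of a function $g$ on a pair of examples is
$$\ell(g;z,z')=\tfrac12\,\mathbf 1\{y\ne y'\}\,\big(1-\operatorname{sgn}(y-y')\operatorname{sgn}(g(x)-g(x'))\big).$$
For binary labels with $P(y=1)=p$, its expectation is $2p(1-p)(1-\mathrm{AUC}(g))$.

For real-valued labels we need one parameter of their marginal distribution. A possibly empty set $\mathcal Y\subset[0,1]$ is *$\delta$-separated* if its elements are at least $\delta$ apart. Define
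$$\theta(\delta)=\inf_{\mathcal Y\ \delta\text{-separated}}\ \sup_{s\in\mathbb R}\ P\big(y\notin\mathcal Y,\ |y-s|\le\delta\big).\tag{1}$$
Binary labels have $\theta(1)=0$. Labels that are multiples of $2^{-b}$ have $\theta(2^{-b})=0$. Labels with a bounded density have $\theta(\delta)=O(\delta)$. For every $P$ we have $\theta(\delta)\to0$ as $\delta\to0$, as is seen by placing the heaviest atoms in $\mathcal Y$.

## 3. RANKRLS

RankRLS minimizes
$$\frac12\sum_{i,j=1}^{|S|}\big((y_i-y_j)-(f(x_i)-f(x_j))\big)^2+\lambda\|f\|^2\tag{2}$$
over $f\in\mathcal H$. The first term equals $|S|\min_b\sum_i(y_i-f(x_i)-b)^2$. We fix $\mu>0$ and use the penalty
$$\lambda=\mu|S|.\tag{3}$$
Up to an additive constant, which does not affect the ranking, the output is then the function $g_S=f+b$ that minimizes
$$\sum_i(y_i-f(x_i)-b)^2+\mu\|f\|^2.\tag{4}$$
Throughout, $V=2+4\kappa^2/\mu$.

The convention (3) requires no change to the algorithm of [Pahikkala et al., 2008]. On $m$ examples, one runs that algorithm with $\lambda=\mu(m-2)$ and trains the final model with $\lambda=\mu m$.

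## 4. LEAVE-PAIR-OUT CROSS-VALIDATION

The true error of the trained model and its LPOCV estimate are
$$R(S)=\iint\ell(g_S;z,z')\,dP(z)\,dP(z'),\qquad \widehat R(S)=\frac1{|S|(|S|-1)}\sum_{i\ne j}\ell(g_{S-z_i-z_j};z_i,z_j).$$
We study the mean squared error
$$\mathcal E_m=\mathbb E\big(\widehat R(S_m)-R(S_m)\big)^2.$$
The following theorem is our main result. All proofs are in the appendix.

**Theorem 1.** *For every $P$, every bounded kernel, every $\mu>0$, every $\delta\in(0,1]$ and all integers $M\ge N\ge2$,*
$$\frac1N\sum_{m=M+1}^{M+N}\mathcal E_m\le C\left(\log\frac{MV}{\delta}\,\sqrt{\frac{\log V}{N}}+\theta(\delta)\right).$$

Take $N=M$, and let $V$ be bounded by any fixed power of $M$. The bound is then $O(M^{-1/2}\log^{3/2}M)$ for binary labels, for labels with $O(\log M)$ bits, and for labels with a bounded density. In these cases it still tends to zero when $V$ is as large as $\exp(o(M^{1/3}))$.

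The average can be read in several ways:

- All but a fraction $p$ of the sample sizes in the window satisfy the bound multiplied by $1/p$.
- A user who has $M+N$ examples, and discards a uniformly random number of them between $0$ and $N-1$, obtains the bound itself.
- For every fixed $P$, $k$ and $\mu$, we have $\mathcal E_m\to0$ along a set of sample sizes of density one. This needs no condition on the labels, since $\theta(\delta)\to0$.

The theorem also gives a guarantee for model selection. Suppose LPOCV chooses among $J$ fixed pairs $(k,\mu)$. The excess ranking error of the chosen model is at most twice the largest estimation error. Its averaged mean square is therefore at most $4J$ times the bound, taken with the largest $V$.

Part of the same proof yields a result for classification.

**Theorem 2.** *Let $y\in\{0,1\}$. Let $\mathcal E_m'$ be the mean squared difference between the leave-one-out error and the true error of the classifier $\mathbf 1\{g_{S_m}(x)>1/2\}$. For all $M\ge N\ge2$,*
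$$\frac1N\sum_{m=M+1}^{M+N}\mathcal E'_m\le C\log(MV)\sqrt{\frac{\log V}{N}}.$$

The usual route to such results is to show that one example rarely changes the loss of the learned model. In the setting of Theorem 1 this is false, even after averaging over sample sizes.

**Theorem 3.** *For every sufficiently large $M$, there is a problem with binary labels and $V\le33M$ such that*
$$\mathbb P\big(|R(S_m)-R(S_{m-1})|\ge1/3\big)\ge c\qquad\text{for all }M<m\le2M.$$

The proof of Theorem 1 therefore bounds a smaller event: that each of two pairs changes the predicted order of the other. The main step shows that examples whose residuals lie within a polynomial factor of a reference scale rarely change an ordering. No lower bound on score differences is needed for this. Examples with extremely small residuals can change orderings often, and they are responsible for Theorem 3. When the change is mutual, however, the other held-out examples supply the missing reference scale.

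Finally, we show that none of the qualifications in Theorem 1 can be omitted.

**Theorem 4.** *For every sufficiently large $M$, each of the following holds for some choice of distribution, bounded kernel and regularization.*

*(a) (Rate.) The labels are binary, $V\le3$, and $\mathcal E_m\ge c/\sqrt M$ for all $M<m\le2M$.*

*(b) (Averaging.) The labels are binary, $V\le3$, and $\mathcal E_{M+1}\ge c$.*

*(c) (Scaling of the penalty.) The labels are binary and $\kappa^2\le M+1$. The fixed value $\lambda=M/4$ is used in (2) for both the hold-out models and the final model, and $\mathcal E_m\ge c$ for all $M<m\le2M$.*

*(d) (Label resolution.) The labels are real, $V\le16M^3$, and $\mathcal E_m\ge c$ for all $M<m\le2M$.*

*(e) (Regularization.) The labels are binary, $V$ is unrestricted, and $\mathcal E_m\ge c$ for all $M<m\le2M$.*

## 5. DISCUSSION AND CONCLUSION

For binary labels and polynomially bounded $V$, Theorems 1 and 4(a) determine the worst-case averaged mean squared error of LPOCV for RankRLS: it is $M^{-1/2}$ up to logarithmic factors. This includes weakly regularized models with many more features than examples. Theorem 4(c) adds a practical point. The cross-validated penalty should be multiplied by $m/(m-2)$ for the final fit, since in the worst case this small correction decides whether the estimate is consistent.

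We have not optimized the constants, so the bounds are not numerical error bars for small samples. The best power of the logarithm remains open, as does the largest growth of $V$ that permits consistency.

Several ingredients of the proof are known. The expression of a cross-validation covariance as a product of mutual influences appears in [Kumar et al., 2013]. Its Poisson form is the isometry for the Kabanov–Skorokhod integral [Last, 2016]. Lemma 3 is modeled on the Cauchy–Schwarz bound for the total influence of a monotone Boolean function [O'Donnell, 2014], and it uses an information-gain computation of the kind in [Srinivas et al., 2010]. Theorem 4(a) adapts the classical majority example (see [Kearns and Ron, 1999, Nachum et al., 2025]). The new steps are the decomposition by scale in Lemmas 3 and 4, which replaces monotonicity, and the analysis of mutual changes of order.

## Appendix

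We begin with the effect of inserting one example. On $\mathcal H\oplus\mathbb R$, let $\phi(x)=(\Phi(x),1)$, let $\Pi$ be the projection onto $\mathcal H$, and put
$$H_S=\mu\Pi+\sum_i\phi(x_i)\phi(x_i)^{\mathrm T},\qquad k_S(u,u')=\langle\phi(u),H_S^{-1}\phi(u')\rangle.$$
The operator $H_S$ is invertible because $S$ is nonempty, and $g_S(u)=\sum_ik_S(u,x_i)y_i$. For examples $z=(x_z,y_z)$ and $w=(x_w,y_w)$, define
$$\sigma_S(z)=\sqrt{1+k_S(x_z,x_z)},\qquad e_S(z)=\frac{y_z-g_S(x_z)}{\sigma_S(z)},\qquad \rho_S(z,w)=\frac{k_S(x_z,x_w)}{\sigma_S(z)\sigma_S(w)}\in(-1,1).$$

A *contrast* is a function $F(S)=g_S(u)-g_S(u')$ or $F(S)=g_S(u)-y_0$, where $u,u',y_0$ are fixed. Its *coefficient* is, respectively,
$$a_S(z)=\frac{k_S(u,x_z)-k_S(u',x_z)}{\sigma_S(z)}\qquad\text{or}\qquad a_S(z)=\frac{k_S(u,x_z)}{\sigma_S(z)}.$$
We say that $z$ *reverses* $F$ at $S$ if $\operatorname{sgn}F(S+z)\ne\operatorname{sgn}F(S)$.

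**Lemma 1.** *We have $1\le\sigma_S(z)^2\le V$, $|a_S(z)|\le2\sqrt V$ and $|e_S(z)|\le|S|V$. For contrasts of the second kind, $|a_S(z)|\le\sqrt V$. With $\rho=\rho_S(z,w)$,*
$$F(S+z)-F(S)=a_S(z)e_S(z),\qquad \sigma_{S+w}(z)^2=(1-\rho^2)\,\sigma_S(z)^2,\tag{5}$$
$$a_{S+w}(z)=\frac{a_S(z)-\rho\, a_S(w)}{\sqrt{1-\rho^2}},\qquad e_{S+w}(z)=\frac{e_S(z)-\rho\, e_S(w)}{\sqrt{1-\rho^2}}.\tag{6}$$
*In particular, $1-\rho^2\ge1/V$.*

*Proof.* Let $x_1$ be an input in $S$, and let $v=(f,b)$. By Cauchy–Schwarz,
$$\langle v,\phi(u)\rangle^2=\big(\langle v,\phi(x_1)\rangle+\langle f,\Phi(u)-\Phi(x_1)\rangle\big)^2\le(1+4\kappa^2/\mu)\langle v,H_Sv\rangle.$$
Thus $k_S(u,u)\le V-1$, and so $|k_S|\le V-1$ everywhere. This gives the inequalities. The Sherman–Morrison formula gives
$$g_{S+w}(u)=g_S(u)+\frac{k_S(u,x_w)}{\sigma_S(w)}e_S(w),\qquad k_{S+w}(u,u')=k_S(u,u')-\frac{k_S(u,x_w)k_S(x_w,u')}{\sigma_S(w)^2},$$
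and (5) and (6) follow by substitution. □

A *Poisson sample of intensity $t$* consists of a Poisson($t$) number of independent draws from $P$. The next lemma is the Mecke formula (see [Last, 2016]). It follows by conditioning on the sample size.

**Lemma 2.** *Let $\eta$ be a Poisson sample of intensity $t$, and let $h$ be bounded and measurable. Then*
$$\mathbb E\sum_{(z_1,\dots,z_j)}h(z_1,\dots,z_j;\eta-z_1-\dots-z_j)=t^j\,\mathbb E\,h(z_1,\dots,z_j;\eta).$$
*The sum runs over ordered tuples of distinct members of $\eta$. On the right, the $z_i$ are fresh independent draws from $P$.*

Fix $M\ge N\ge2$ and $\delta\in(0,1]$, and put
$$\varepsilon=\sqrt{(\log V)/N},\qquad L=\log(MV/\delta).$$
The next two lemmas concern the following experiment. A nonempty training set $\xi$ is fixed. We draw $t$ uniformly from $(0,4N)$, draw a Poisson sample $\eta$ of intensity $t$, and let $S=\xi+\eta$. The examples $z,w$ are fresh independent draws. For a fixed contrast $F$, we abbreviate $a=a_S(z)$ and $e=e_S(z)$.

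Fix a smooth odd function $\chi$ that is supported in $\{1\le|s|\le2\}$, is nonnegative for $s>0$, and satisfies $\int_0^\infty\chi(s)\,ds/s=1$. Let $A,B\in[1,2]$ have the law $\chi(s)\,ds/s$, independently of each other and of everything else.

**Lemma 3.** *Let $\Psi_S(\alpha,\beta)$ be bounded and measurable, with $\int_0^\infty\!\int_0^\infty\Psi_S^2\,\frac{d\alpha\,d\beta}{\alpha\beta}\le\Lambda$ for every $S$. Then*
$$\left|\mathbb E\left[\operatorname{sgn}(ae)\,(\Psi_{S+z}-\Psi_S)\Big(\frac A{|a|},\frac B{|e|}\Big)\right]\right|\le C\sqrt\Lambda\,\varepsilon,$$
*where the integrand is taken to be zero if $ae=0$.*

*Proof.* In the Hilbert space $L^2(d\alpha\,d\beta/\alpha\beta)$, define
$$U_S(z)(\alpha,\beta)=\chi(\alpha a_S(z))\,\chi(\beta e_S(z)).$$
By a change of variables, the expectation to be bounded is $\mathbb E\langle U_S(z),\Psi_{S+z}-\Psi_S\rangle$. Also $\|U_S(z)\|\le C$. Put
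$$X=\sum_{z\in\eta}U_{S-z}(z)-t\int U_S(z)\,dP(z).$$
Write $\mathbb E_t$ for expectation given $t$. Expanding and applying Lemma 2 gives
$$\mathbb E_t\langle X,\Psi_S\rangle=t\,\mathbb E_t\langle U_S(z),\Psi_{S+z}-\Psi_S\rangle,\tag{7}$$
$$\mathbb E_t\|X\|^2=t\,\mathbb E_t\|U_S(z)\|^2+t^2\,\mathbb E_t\big\langle U_{S+w}(z)-U_S(z),\,U_{S+z}(w)-U_S(w)\big\rangle.\tag{8}$$

We claim that the last inner product is at most $C\rho^2$ in absolute value, where $\rho=\rho_S(z,w)$. This is clear if $|\rho|>1/2$. Otherwise write $\rho=\tanh h$, with $|h|\le2|\rho|\le1$. The function
$$\Gamma(p,q)=\int_0^\infty\chi(\alpha p)\chi(\alpha q)\,\frac{d\alpha}\alpha$$
is smooth on $\mathbb R^2\setminus\{0\}$, is invariant under positive scaling, and vanishes at the origin. Define
$$\Omega(s,s')=\prod_{v\in\{a_S,\,e_S\}}\Gamma\big(v(z)\cosh s-v(w)\sinh s,\ \ v(w)\cosh s'-v(z)\sinh s'\big).$$
By (6), the inner product equals
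$$\Omega(h,h)-\Omega(h,0)-\Omega(0,h)+\Omega(0,0).$$

If either of the two vectors $(v(z),v(w))$ is zero, then $\Omega\equiv0$. Otherwise we may scale each to unit length. The argument of $\Gamma$ is then the image of a unit vector under a matrix of determinant $\cosh(s-s')\ge1$. For $|s|,|s'|\le1$, it therefore stays in a fixed compact subset of $\mathbb R^2\setminus\{0\}$. Hence $|\partial_s\partial_{s'}\Omega|\le C$, and the mixed difference is at most $Ch^2$ in absolute value. This proves the claim.

By (7), (8) and Cauchy–Schwarz,
$$\big|\mathbb E_t\langle U_S(z),\Psi_{S+z}-\Psi_S\rangle\big|\le C\sqrt\Lambda\,\Big(t^{-1/2}+\sqrt{\mathbb E_t\rho^2}\Big).\tag{9}$$
Let $\xi_j$ be $\xi$ together with $j$ independent draws. Each Poisson probability integrates to one over $t\in(0,\infty)$. Using $\rho^2\le-\log(1-\rho^2)$ and (5), we obtain
$$\int_0^\infty\mathbb E_t\rho^2\,dt=\sum_{j\ge0}\mathbb E\,\rho_{\xi_j}(z,w)^2\le\sum_{j\ge0}\Big(\mathbb E\log\sigma_{\xi_j}(z)^2-\mathbb E\log\sigma_{\xi_{j+1}}(z)^2\Big)\le\log V.$$
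Since $\mathbb E\,t^{-1/2}=N^{-1/2}$ and $V\ge2$, averaging (9) over $t$ completes the proof. □

Set
$$G=4\sqrt V,\qquad T=2G^2M^2,\qquad \tau=\delta/(4T).$$
The logarithms of $G$, $T$ and $1/\tau$ are all at most $CL$.

**Lemma 4.** *For every contrast $F$, each of the following events has probability at most $CL\varepsilon$.*

*(i) The example $z$ reverses $F$ at $S$, and $\tau\le|e|\le1/\tau$.*

*(ii) The example $z$ reverses $F$ at $S$, $|e|<\tau$, and*
$$|e|/G\le\operatorname{dist}(g_S(u),\mathcal Y)\le G|e|.$$
*Here $u$ is any fixed input and $\mathcal Y$ is any fixed nonempty $\delta$-separated set.*

*Proof.* Let $\psi$ be the odd function that equals $s$ on $[0,1]$, $1$ on $[1,T]$, $2-s/T$ on $[T,2T]$, and $0$ beyond $2T$. Then
$$-1/T\le\psi'\le1,\qquad \int_0^\infty\psi(s)^2\,\frac{ds}s\le CL.$$
Suppose $ae\ne0$, and put $\alpha=A/|a|$, $\beta=B/|e|$ and $s=F(S)/(ae)$. By (5),
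$$\begin{aligned}\operatorname{sgn}(ae)\big[\psi(\alpha\beta F(S+z))-\psi(\alpha\beta F(S))\big]&=\psi(AB(s+1))-\psi(ABs)\\&\ge\mathbf 1\{z\text{ reverses }F\text{ at }S\}-4/T.\end{aligned}\tag{10}$$
Indeed, the difference is always at least $-AB/T$. A reversal means that $s\in[-1,0]$, and then the difference is at least $(s+1)+|s|=1$. No reversal occurs when $ae=0$.

For (i), apply Lemma 3 and (10) to
$$\Psi_S(\alpha,\beta)=\psi(\alpha\beta F(S))\,\mathbf 1\{\tau\le\beta\le2/\tau\}.$$
Here $\Lambda\le CL^2$, whatever the size of $F(S)$.

For (ii), let $h_S(\beta)=0$ for $\beta<1/\tau$, and let
$$h_S(\beta)=\sum_{y\in\mathcal Y}\psi\big(G\beta(g_S(u)-y)\big)\qquad\text{for }\beta\ge1/\tau.$$
As functions of $g_S(u)$, the summands have disjoint supports, because $2T\tau/G<\delta/2$. Thus for $\beta\ge1/\tau$ we have
$$|h_S(\beta)|=\psi\big(G\beta\operatorname{dist}(g_S(u),\mathcal Y)\big),$$
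and the slope of $h_S(\beta)$ as a function of $g_S(u)$ lies in $[-G\beta/T,\,G\beta]$.

Let $\Delta=(h_{S+z}-h_S)(B/|e|)$, with $\Delta=0$ if $e=0$. We first show that
$$\mathbb E|\Delta|\le CL\varepsilon.\tag{11}$$
Let $a'$ be the coefficient of the contrast $g_S(u)$, so that $|a'|\le\sqrt V$. The slope bounds give
$$|\Delta|\le2G|a'|,\qquad |\Delta|\le\operatorname{sgn}(a'e)\Delta+M^{-2}.$$
If $|a'|\ge1/T$, then $A/|a'|$ lies in $I=[V^{-1/2},2T]$. If $|a'|<1/T$, then $|\Delta|\le M^{-2}$. In all cases,
$$|\Delta|\le\operatorname{sgn}(a'e)\,\Delta\,\mathbf 1\{A/|a'|\in I\}+M^{-2}.$$
Now (11) follows from Lemma 3, applied to the contrast $g_S(u)$ and to $\Psi_S(\alpha,\beta)=h_S(\beta)\mathbf 1\{\alpha\in I\}$, for which $\Lambda\le CL^2$.

Finally, apply Lemma 3 to $F$ and to
$$\Psi_S(\alpha,\beta)=\psi(\alpha\beta F(S))\,|h_S(\beta)|.$$
Again $\Lambda\le CL^2$. By (10) and $|\psi|\le1$, the integrand is at least
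$$\mathbf 1\{z\text{ reverses }F\text{ at }S\}\,|h_S(B/|e|)|-4/T-|\Delta|.$$
On the event in (ii), we have $B/|e|\ge1/\tau$ and $GB\operatorname{dist}(g_S(u),\mathcal Y)/|e|\in[1,2G^2]\subset[1,T]$. Hence $|h_S(B/|e|)|=1$ there. Together with (11), this proves (ii). □

**Proof of Theorem 1.** Let $\xi$ consist of $M-N+1$ independent draws, and form $S=\xi+\eta$ as above. Let $Z=(z,z')$ and $W=(w,w')$ be four fresh draws. Write $\ell(S;Z)=\ell(g_S;z,z')$, and let $\mathcal M$ be the event
$$\ell(S+W;Z)\ne\ell(S;Z)\quad\text{and}\quad\ell(S+Z;W)\ne\ell(S;W).$$

*Step 1: reduction to $\mathcal M$.* Let $Y$ be the sum of the hold-out losses over all ordered pairs of distinct members of $\eta$, where the model for each pair is trained on the rest of $S$. In $Y^2$, the products of overlapping pairs have total conditional expectation at most $4t^3+2t^2$. Applying Lemma 2 to all the other terms gives
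$$\begin{aligned}\mathbb E_t\big(Y-t^2R(S)\big)^2\le{}&4t^3+2t^2\\&+t^4\,\mathbb E_t\big[(\ell(S+W;Z)-\ell(S;Z))(\ell(S+Z;W)-\ell(S;W))\big].\end{aligned}$$
Put $n=|\eta|$. Given $t$, the variable $n(n-1)$ has mean $t^2$ and variance $4t^3+2t^2$. Consequently,
$$\mathbb E\big(Y-n(n-1)R(S)\big)^2\le CN^3+CN^4\,\mathbb P(\mathcal M).$$

Given $n\ge2$ and the unordered sample $S$, the mean of $Y/(n(n-1))$ is $\widehat R(S)$, by exchangeability. Moreover, for $N\le j<2N$, Markov's inequality gives
$$\mathbb P(n=j)=\frac1{4N}\,\mathbb P\big(\mathrm{Gamma}(j+1)\le4N\big)\ge\frac1{8N}.$$
These values of $j$ correspond to $|S|=M+1,\dots,M+N$. By Jensen's inequality,
$$\frac1N\sum_{m=M+1}^{M+N}\mathcal E_m\le C\big(N^{-1}+\mathbb P(\mathcal M)\big).\tag{12}$$

*Step 2: exceptional events.* Fix a $\delta$-separated set $\mathcal Y$, and let $\theta_{\mathcal Y}$ be the corresponding supremum in (1). Put $F_Z(S)=g_S(x_z)-g_S(x_{z'})$, and define $F_W$ likewise. The four *insertions* of $Z$ are $z$ at $S$, $z'$ at $S$, $z$ at $S+z'$, and $z'$ at $S+z$. Those of $W$ are defined in the same way. We discard three events.

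- The event $n>M^2$. Its probability is at most $2/M$.
- The event that the labels of $Z$, or those of $W$, differ by a nonzero amount less than $\delta$. One of the two labels is then outside $\mathcal Y$, so the probability is at most $4\theta_{\mathcal Y}$.
- The event that an insertion of one pair reverses the contrast of the other pair and has $\tau\le|e|\le1/\tau$. Condition on $\xi$ and on the three examples not being inserted, adding the partner to $\xi$ where needed. Lemma 4(i) bounds the probability by $CL\varepsilon$.

When $n\le M^2$, Lemma 1 gives $|e|\le2M^2V\le1/\tau$ for all eight insertions. On the remaining part of $\mathcal M$, every such reversing insertion therefore has $|e|<\tau$. In addition, the labels within each pair differ by at least $\delta$, since a pair with equal labels always has zero loss.

*Step 3: a single example reverses each contrast.* Inserting the whole pair $Z$ changes the sign of $F_W$. If $z$ or $z'$ reverses $F_W$ at $S$, then $|F_W(S)|\le2\sqrt V\tau$ by (5).

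Otherwise, $z$ reverses $F_W$ at $S+z'$, and $z'$ reverses it at $S+z$. Solving the two corresponding instances of (6), and using $1-\rho^2\ge1/V$, we get
$$|e_S(z)|,\ |e_S(z')|\le2\sqrt V\tau.\tag{13}$$
Hence $|F_W(S)|\le|F_W(S+Z)-F_W(S)|\le6V\tau$.

So $|F_W(S)|\le6V\tau$ in both cases, and by symmetry $|F_Z(S)|\le6V\tau$. But then (13) would imply
$$|y_z-y_{z'}|\le\sqrt V\big(|e_S(z)|+|e_S(z')|\big)+|F_Z(S)|\le10V\tau<\delta,$$
which is impossible. Thus a member of $Z$ reverses $F_W$ at $S$. By symmetry, a member of $W$ reverses $F_Z$ at $S$. At the cost of a factor of eight in probability, we may assume that these members are $z$ and $w$, and that
$$0<|e_S(w)|\le|e|<\tau,\qquad e=e_S(z).$$

*Step 4: finding a reference scale.* Suppose first that $|e_S(w)|\ge|e|/G$. Then
$$|e|/G\le|g_S(x_w)-y_w|\le G|e|.$$
Condition on $\xi$ and $W$. Lemma 4(ii), with $F=F_W$, $u=x_w$ and the set $\{y_w\}$, bounds the probability of this case by $CL\varepsilon$.

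Suppose instead that $|e_S(w)|<|e|/G$. Since $w$ reverses $F_Z$, we have $|F_Z(S)|\le2\sqrt V|e_S(w)|\le|e|/2$. The identity $y_z-g_S(x_{z'})=\sigma_S(z)e+F_Z(S)$ now gives
$$|e|/G\le|y_z-g_S(x_{z'})|\le G|e|<\delta/2.$$
Because $z$ is independent of $(S,z')$, the probability that this happens with $y_z\notin\mathcal Y$ is at most $\theta_{\mathcal Y}$. If $y_z\in\mathcal Y$, then $y_z$ is the element of $\mathcal Y$ nearest to $g_S(x_{z'})$. Condition on $\xi$, $W$ and $z'$. Lemma 4(ii), with $F=F_W$ and $u=x_{z'}$, bounds the probability by $CL\varepsilon$.

Altogether, $\mathbb P(\mathcal M)\le C(L\varepsilon+\theta_{\mathcal Y})$. Substitute this into (12) and take the infimum over $\mathcal Y$. □

**Proof of Theorem 2.** Take $\delta=1$. Let $\mathcal M$ now be the event that $z$ reverses $g_S(x_w)-1/2$ and $w$ reverses $g_S(x_z)-1/2$ at $S$. Let $Y$ be the sum of the leave-one-out losses over $\eta$, and let $R'(S)$ be the true classification error. Lemma 2 gives
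$$\mathbb E_t\big(Y-tR'(S)\big)^2\le t+t^2\,\mathbb P(\mathcal M\mid t).$$
Since $n$ has conditional mean and variance $t$, the argument of Step 1 yields (12) for $\mathcal E'_m$.

On $\mathcal M$ we have $|g_S(x_z)-1/2|\le\sqrt V|e_S(w)|$, and hence
$$1/2=|y_z-1/2|\le\sqrt V\big(|e_S(z)|+|e_S(w)|\big).$$
One of the two reversing insertions thus has $|e|\ge\tau$. It also has $|e|\le1/\tau$ unless $n>M^2$. Lemma 4(i) completes the proof. □

The notation in each of the remaining constructions is local to that construction.

**Proof of Theorem 3.** Let $\lambda=M/4$ and
$$s_l=\frac14-\frac{\lambda}{M+l-1/2}>0,\qquad 1\le l\le M.$$
Take orthonormal vectors $b_1,\dots,b_{M+1},b'_1,\dots,b'_M$ and a small $\zeta>0$. We use the linear kernel and the following distribution, for which we can take $\kappa^2=M+1$.

| Atom | Input | Label | Probability |
|---|---|---|---|
| $+$ | $-\zeta b_{M+1}$ | 1 | $0.48$ |
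| $-$ | $0$ | 0 | $0.48$ |
| $*$ | $b_1+\dots+b_{M+1}$ | 0 | $0.02$ |
| $l\in\{1,\dots,M\}$ | $b_1+\dots+b_{l-1}+\frac12b_l+\sqrt{s_l}\,b'_l$ | 0 | $0.02/M$ |

Consider a training set with counts $n_+,n_-,n_*,n_l$, where $n_+,n_*\ge1$. Let $\mu=\lambda/m'$ for a positive integer $m'\le2M$.

First set $\zeta=0$, and let $v_l=g(b_1+\dots+b_l)$ for $0\le l\le M+1$. Minimizing (4) over the coordinates along the $b'_l$ leaves
$$n_+(1-v_0)^2+n_-v_0^2+n_*v_{M+1}^2+\mu\sum_{l=1}^{M+1}(v_l-v_{l-1})^2+\sum_{l=1}^M\frac{\nu_l}4(v_{l-1}+v_l)^2,$$
where $\nu_l=n_l\mu/(\mu+n_ls_l)$. The normal equations have a positive definite tridiagonal matrix $J$ and right-hand side $(n_+,0,\dots,0)$. Cramer's rule and the last equation give
$$v_{M+1}=\frac{n_+\mu}{\det J}\prod_{l=1}^M\Big(\mu-\frac{\nu_l}4\Big),\qquad v_M-v_{M+1}=\frac{n_*}{\mu}\,v_{M+1}.$$
The $l$th factor is nonzero, and it is negative exactly when $n_lm'\ge M+l$.

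For $\zeta>0$, the score of $+$ minus the score of $-$ is $\zeta(v_M-v_{M+1})$. The solution is continuous in $\zeta$, and there are finitely many values of $m'$ and training sets of size at most $2M$. We can therefore choose one $\zeta$ such that, in all these cases, the pair $(+,-)$ is not tied and
$$(+,-)\text{ is ordered correctly}\iff\#\{l:\ n_lm'\ge M+l\}\text{ is even}.\tag{14}$$
Pairs consisting of $+$ and $-$ have probability $0.4608$. Pairs involving any other atom have probability $0.0784$. A change of parity in (14) thus changes $R$ by more than $0.38$.

Now take $m'=2M$, so that $\mu=1/8$ and $V\le33M$ for large $M$. Then (14) counts the atoms $l$ that occur in the training set. For $M<m\le2M$, with probability bounded away from zero, $S_{m-1}$ contains $+$ and $*$, and the $m$th example is an atom $l$ not seen before. □

**Proof of Theorem 4.** In (a) and (b) we use the linear kernel on $\mathbb R$. The sign of the fitted slope is the sign of the sample covariance, for every $\mu$. We may therefore take $\mu$ so large that $V\le3$.

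*(a)* Let $x$ and $\tilde y=2y-1$ be independent uniform signs. Then $R=1/4$ for every model. Put
$$s=\sum_i x_i\tilde y_i,\qquad s_\pm=\sum_{i:\,x_i\tilde y_i=\pm1}\tilde y_i.$$
The slope has the sign of $ms-(s_+^2-s_-^2)$. We have $\mathbb P(|s|\le1)\ge c/\sqrt m$. Given products $x_i\tilde y_i$ with $|s|\le1$, the sums $s_\pm$ are independent, with second moments at most $(m+1)/2$. For large $m$, both satisfy $s_\pm^2<m-2$ with conditional probability at least $1/9$.

On this event, each of the four types of example has frequency $1/4+o(1)$. Removing a pair with different inputs and different labels leaves $s_\pm$ unchanged. It replaces $s$ by $s-2$ if the pair favors a positive slope, and by $s+2$ otherwise. In both cases the new slope orders the pair wrongly. Pairs with equal inputs are tied. Hence $\widehat R=3/8+o(1)$.

*(b)* Let $m=M+1$ and $D=(m-3/2)/4$. Give the examples $(1,1)$ and $(0,0)$ probability $1/2-1/m$ each. Give the examples $(1-D,1)$ and $(D,0)$ probability $1/m$ each. Suppose a training set of size $n$ contains each rare example once, and that its class sizes differ by $d$. The slope has the sign of the difference of the class means, which is
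$$1-\frac{4D}{n-d^2/n}.$$
With probability tending to $e^{-2}$, each rare example occurs exactly once in $S_m$. Given this, $d^2<3m/2$ with probability at least $1/3$. The slope is then positive on $S_m$, and it is negative after any pair of common examples with different labels is removed. Thus $R=O(1/m)$ and $\widehat R=1/2-o(1)$.

*(c)* Use the distribution from the proof of Theorem 3, and let $m=M+j$. With $\lambda$ fixed, (14) applies to the final model with $m'=m$, and to the hold-out models with $m'=m-2$. Holding out a pair $(+,-)$ changes no $n_l$. The index $l$ is therefore counted differently in the two cases exactly when
$$n_l(m-2)<M+l\le n_lm.$$
For $n_l=1$ this means $l\in\{j-1,j\}$, and for $n_l\ge2$ it requires $l\ge M-1$.

With probability bounded away from zero, $n_j=1$ and the other atoms among $j-1$, $M-1$, $M$ are absent. The frequencies of $+$, $-$ and $*$ are within $o(1)$ of their probabilities with probability tending to one. On the intersection of these events, every held-out pair $(+,-)$ is ordered in the opposite way to the final model. Hence $|\widehat R-R|\ge0.38-o(1)$.

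*(d)* An increasing affine change of the labels does not affect any ranking, so we may use arbitrary real labels and rescale at the end. Let $D=M^3$, and let $\omega$ be large. There are three kinds of atoms:

- an anchor with label $0$ and probability $1/M$;
- chain atoms $l=1,\dots,D$ with labels $y_l=\omega^{3^{D-l}}$, which share one quarter of the remaining probability equally;
- $D$ probe atoms with label $-1$, which share the rest equally.

On the chain and probe atoms, define a symmetric matrix $B$ with zero diagonal by
$$B_{lj}=2y_l/y_j\ \ (j<l),\qquad B_{pl}=1/y_l,\qquad B_{pp'}=1/(4D),$$
where $p\ne p'$ are probes. Give the anchor the zero feature vector. On the other atoms, use the kernel matrix
$$\mu\big(4DI-\vec 1\,\vec 1^{\,\mathrm T}+(4D+1)B\big).$$
For large $\omega$ we have $\|B\|<1/4$, so this matrix is positive definite. Also $V\le16M^3$.

Training on the anchor alone gives the zero function and $k_S=4DI+(4D+1)B$. Hence, if the training set consists of one anchor and a set $U$ of distinct other atoms, the Woodbury formula gives
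$$g(x)=B_{xU}(I+B_{UU})^{-1}y_U$$
at every chain or probe atom $x\notin U$.

Write the entries of $(I+B_{UU})^{-1}y_U$ as $y_l\gamma_l$ for chain atoms and $d_p$ for probes. With all sums restricted to $U$, they satisfy
$$\gamma_l+2\sum_{j<l}\gamma_j+r_l=1,\qquad d_p+\frac1{4D}\sum_{p'\ne p}d_{p'}+\sum_j\gamma_j=-1,$$
where, for any chain atom $l$,
$$r_l=2\sum_{j>l}(y_j/y_l)^2\gamma_j+y_l^{-2}\sum_pd_p.$$

Let $\omega\to\infty$ with $M$ fixed. The system converges to an invertible block triangular system, so its solution stays bounded. Since $y_j\le y_l^{1/3}$ for $j>l$, we get $r_l=O(y_l^{-4/3})$. Let $\pi_l\in\{0,1\}$ be the parity of the number of chain atoms $j\le l$ in $U$. Induction on $l$ gives
$$\sum_{j\le l}\gamma_j=\pi_l+O(y_l^{-4/3}).$$
Suppose that $U$ contains $n$ probes, with $1\le n\le2M$, and put $q=n/(4D+n-1)\in(0,1/2)$. For atoms outside $U$ we obtain
$$g(l)=y_l\Big(2\sum_{j<l}\gamma_j+r_l\Big)=2y_l\pi_l+o(1),\qquad g(p)=\pi_D-q(1+\pi_D)+o(1).$$
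There are finitely many sets $U$, so one large $\omega$ ensures the following for all of them. An unseen pair $(l,p)$ is ordered correctly if $\pi_D=0$, and wrongly if $\pi_D=1$ and $\pi_l=0$.

For $M<m\le2M$, with probability bounded away from zero, $S_m$ has exactly one anchor, no repeated atom, and an even number $(1/4+o(1))m$ of chain atoms. On this event all unseen chain–probe pairs are ordered correctly, so $R\le1/16+o(1)$. Holding out a chain atom $l$ and a probe makes $\pi_D=1$, and $\pi_l=0$ for half of the chain atoms in the sample. Hence $\widehat R\ge3/16-o(1)$.

*(e)* Let $y$ be uniform on $\{0,1\}$, and let $x_j=\zeta^j(y+\gamma_j)$ for $1\le j\le2M$, where the $\gamma_j$ are independent standard normal variables. Use the linear kernel and $\mu=\zeta^{4M}$. If $v_j$ denotes the coefficient of $y+\gamma_j$ in the fitted function, the penalty is $\sum_j\zeta^{4M-2j}v_j^2$.

On $n\le2M$ examples, there is almost surely a unique interpolant that uses the offset and the first $n-1$ features. Its objective value is $O(\zeta^{4M-2n+2})$. As $\zeta\to0$, comparison with this value forces the residuals of the minimizer, and its coefficients $v_j$ for $j\ge n$, to tend to zero. The minimizer therefore converges to that interpolant.

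Ties in the limit have probability zero unless all training labels agree, in which case the fit is constant for every $\zeta$. Hence $R$ and $\widehat R$ converge almost surely, and it suffices to treat the limiting learner. Afterwards we fix a small $\zeta$ and condition the $\gamma_j$ on a sufficiently large box. This makes the kernel bounded and changes each $\mathcal E_m$, $m\le 2M$, arbitrarily little.

For the limiting learner, $\widehat R(S_m)$ uses only the labels and the first $m-3$ features. Let $R'$ be the error of the interpolant that uses feature $m$ in place of feature $m-1$. The pairs $(\widehat R,R)$ and $(\widehat R,R')$ have the same law, so
$$\mathcal E_m\ge\tfrac14\,\mathbb E(R-R')^2.$$
For coefficients $v\ne0$, the score difference of a new positive and a new negative example is normal, with mean $\sum_j v_j$ and variance $2\|v\|^2$. Thus $|R-1/4|$ is a fixed continuous, strictly increasing function of $|\sum_j v_j|/\|v\|$.

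Let $\Xi$ be the $m\times m$ matrix of the first $m$ noise coordinates of the sample, and suppose that both labels occur. The coefficient vectors $v,v'\in\mathbb R^m$ of the two interpolants are nonzero and satisfy $v_m=v'_{m-1}=0$. The matrix $\Xi$ maps both into the span of $\vec1$ and the label vector. By rotation invariance, the preimage of this span is a uniformly random plane.

Represent this plane as the span of independent standard normal vectors $p,q\in\mathbb R^m$. Then
$$v\propto q_mp-p_mq,\qquad v'\propto q_{m-1}p-p_{m-1}q.$$
It follows that, as $m\to\infty$,
$$\left(\frac{|\sum_j v_j|}{\|v\|},\ \frac{|\sum_j v'_j|}{\|v'\|}\right)\longrightarrow\big(|\langle u,\gamma\rangle|,\ |\langle u',\gamma\rangle|\big)$$
in distribution. Here $u,u'$ are uniform on the unit circle, $\gamma$ is standard normal in $\mathbb R^2$, and the three are independent. The two limits differ almost surely, so $\mathbb E(R-R')^2\ge c$ for all large $m$. □
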